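# Hotelling-Type Tensor Deflation Beyond the Spikes: A Flat Noise Floor, and an Exponential Law for Small Steps or Large Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hotelling deflation of a spiked Gaussian tensor of order $d\ge3$ and size $n\times\cdots\times n$ over as many as order $n^{d-1}$ steps, the scale of the generic rank. Each step subtracts a fraction $\gamma\in(0,1]$ of an exact best rank-one approximation. We first show that Gaussian tensors, unlike Gaussian matrices, are asymptotically flat: the product of their spectral and nuclear norms is equivalent to their squared Frobenius norm. Now let $E$ be the limiting spectral norm of the noise, let $K=o(n^{d-1})$, and let the signal have squared Frobenius norm $o(K)$. Then none of the first $K$ singular values falls asymptotically below $E$. If $\gamma\le\gamma_d$, where $\gamma_3=0.377\ldots$ and $\gamma_d\to1$, all but $o(K)$ of them converge to $E$. For $\gamma=1$ we determine their mean up to a factor that is below $1.12$ for $d=3$ and tends to one with $d$. On the scale $n^{d-1}$, we prove that the singular values follow an explicit exponential law in two regimes: $\gamma\to0$ at any fixed order, and $\gamma=1$ with $d\to\infty$ after $n\to\infty$.

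## 1. INTRODUCTION

The spiked tensor model [1] consists of a low-rank signal observed in Gaussian noise. For a single symmetric spike, the limiting behavior of the best rank-one approximation is known [2]. For several correlated spikes, Seddik, Guillaud and Decurninge [3] studied Hotelling deflation, which repeatedly computes a rank-one approximation and subtracts it. Assuming convergence, they proposed equations for the singular values and alignments of the first steps. Their approach was continued in [4, 5, 6] and applied to joint low-rank fitting in [7].

These works treat a bounded number of components, and so concern the tensor analogue of outliers. For matrices, outliers are read against a bulk: deflating a square Gaussian matrix to the end produces the quarter-circle law. For Gaussian tensors, the limit of the first singular value is known [8, 9]; see [10] for general multi-species spherical models. We know of no corresponding result for a number of steps that grows with the dimension.

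The matrix arguments do not carry over. A deflation step can increase the rank [11]. It can also increase the spectral norm: the form $\mathrm{Re}(z_1z_2z_3)$ on $\mathbb C=\mathbb R^2$ has norm $1$, and its first residual has norm $2/\sqrt3$. Each residual depends on the noise through all the earlier nonconvex maximizations. Worst-case bounds for greedy algorithms [12, 13] apply, but they do not identify the singular values of a random instance.

**Contribution:** We follow the deflation into the noise and obtain three results.

1. Gaussian tensors of order $d\ge3$ with comparable dimensions satisfy $\|W\|\,\|W\|_*\sim\|W\|_F^2$ (Theorem 2.3). This determines the leading constant of their nuclear norm. A matrix satisfies the corresponding equality only when its nonzero singular values coincide. For square Gaussian matrices, the ratio of the two sides tends to $16/(3\pi)$.
2. With step size $\gamma\le\gamma_d$, almost all of the first $K=o(n^{d-1})$ singular values converge to the spectral norm of the noise, for any signal of squared norm $o(K)$ (Theorem 2.6). For larger steps we prove the same lower bound and an explicit upper bound on the mean.
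3. On the scale $n^{d-1}$ the singular values follow an exponential profile, up to an error that vanishes when $\gamma\to0$, and also when $\gamma=1$ and $d\to\infty$ (Theorem 2.7). In the second regime, deflation is asymptotically as accurate as any decomposition of the same length with coefficients of comparable total energy (Corollary 3.2).

The first result refines Eldan's Hermite-expansion approach to chaos in spin glasses [14], using a parity argument as in [15]. The other two also use the Wills functional of convex geometry [16, 17]. For undamped deflation at a fixed order, we obtain bounds and not exact limits.

**Notations:** Tensors are real and are written as capital letters. The set of unit rank-one tensors $u_1\otimes\cdots\otimes u_d$ is $\mathbb M$. The Frobenius norm is $\|\cdot\|_F$, the spectral norm is $\|T\|=\max_{U\in\mathbb M}\langle T,U\rangle$, and its dual is the nuclear norm $\|\cdot\|_*$. The Euclidean norm of a vector is $|\cdot|$. A random $o(1)$ tends to zero in probability as $n\to\infty$ with $d$ fixed. "With high probability" means with probability tending to one.

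## 2. MODEL AND MAIN RESULTS

For $d\ge3$, consider
$$T_1=S+W\in(\mathbb R^n)^{\otimes d},$$
where $W$ has independent $\mathcal N(0,1/n)$ entries and $S$ is deterministic. For example, $S$ may be a sum of arbitrarily correlated spikes. Dividing by $\sqrt d$ gives the normalization of [3].

**Tensor deflation model:** Given a step size $\gamma\in(0,1]$, choose $U_k\in\mathbb M$ and define
$$\lambda_k=\|T_k\|=\langle T_k,U_k\rangle,\qquad T_{k+1}=T_k-\gamma\lambda_kU_k .$$
Thus $\lambda_kU_k$ is a best rank-one approximation of $T_k$, and $\gamma=1$ is Hotelling's procedure. Our statements hold simultaneously for all ways of breaking ties. Expanding the square gives
$$\|T_{K+1}\|_F^2=\|T_1\|_F^2-\gamma(2-\gamma)\sum_{k\le K}\lambda_k^2. \tag{1}$$

**Sketch of the analytical approach:** We do not track the law of $T_k$. We prove inequalities that hold for all sums of rank-one tensors at once, and combine them with (1). The following constants govern the results.

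**Definition 2.1.** Let $z>0$ be the solution of
$$\frac{(1+z)\log(1+z)-z}{z^2}=\frac1d, \tag{2}$$
and set
$$E=\frac{d+z}{\sqrt{1+z}},\qquad \gamma_d=\frac z{d+z}.$$

The left side of (2) equals $\int_0^1\frac{1-u}{1+uz}\,du$, which decreases from $1/2$ to $0$. Hence $z$ exists and is unique.

We use one result from spin glass theory. By [8, 9], $\|W\|$ converges in probability to $\sqrt d$ times the ground state energy of the spherical pure $d$-spin model. With the formula for that energy in [18], this reads
$$\|W\|=E+o(1). \tag{3}$$
Gaussian concentration then gives $\mathbb E\|W\|\to E$.

**Assumption 2.2.** The order $d$ is fixed and $\|S\|_F^2=o(n^{d-1})$.

Under this assumption, both $\|T_1\|_F^2$ and $\langle T_1,W\rangle$ equal $(1+o(1))n^{d-1}$. By (1), with high probability $\lambda_k\le n^d$ for every $k$.

**Flatness of the noise:** Our first theorem also allows unequal dimensions.

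**Theorem 2.3.** *Fix $d\ge3$ and $C_0\ge1$. Let $W$ have size $n_1\times\cdots\times n_d$, with $n\le n_i\le C_0n$, and independent $\mathcal N(0,1/n)$ entries. Then*
$$\frac{\mathbb E\|W\|\;\mathbb E\|W\|_*}{\mathbb E\|W\|_F^2}\to1,\qquad \frac{\|W\|\,\|W\|_*}{\|W\|_F^2}\to1\quad\text{in probability}.$$
*In particular, if all $n_i=n$, then $\|W\|_*$ and its mean equal $(1+o(1))\,n^{d-1}/E$.*

*Proof.* Write $W=G/\sqrt n$. Let $\mu$ be the law of a rank-one tensor with independent uniform unit factors. For fixed $\beta>0$, let $\langle\cdot\rangle_G$ denote the average under the probability measure proportional to $e^{\beta\sqrt n\langle G,U\rangle}\mu(dU)$, and put $M(G)=\langle U\rangle_G$. By convexity,
$$\|M\|_F\le\|M\|_*\le1.$$
Let $M=\sum_{k\ge0}M_k$ be the Hermite expansion of $M$. We show that a slight smoothing of $M$ leaves only its linear term.

*Step 1: Hermite coefficients.* Put $p=k+1$, and let $I_1,\dots,I_p$ range over the entries of a tensor. Derivatives of $M$ are joint cumulants $\kappa_G$ under $\langle\cdot\rangle_G$. Gaussian integration by parts therefore gives
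$$\mathbb E\|M_k\|_F^2=\frac{(\beta^2n)^k}{k!}\sum_{I_1,\dots,I_p}\big(\mathbb E\,\kappa_G(U_{I_1},\dots,U_{I_p})\big)^2. \tag{4}$$

Changing the sign of one coordinate in one mode preserves $\mu$ and the law of $G$. So a term of (4) vanishes unless, in each mode, every coordinate occurs an even number of times among $I_1,\dots,I_p$. In particular $p$ must be even. Counting pairings in each mode leaves at most $(C_0pn)^{dp/2}$ terms.

Expand a cumulant into products of moments. The absolute values of the coefficients sum to $\sum_\pi(|\pi|-1)!\le p^p$, where $\pi$ runs over the partitions of $p$ points. Apply Hölder's inequality to $\langle\cdot\rangle_G$ and then to $\mathbb E$:
$$\mathbb E\,|\kappa_G(U_{I_1},\dots,U_{I_p})|\le p^p\prod_{j=1}^p\big(\mathbb E\langle|U_{I_j}|^p\rangle_G\big)^{1/p}\le p^p\,(p/n)^{dp/2}.$$
The last step uses two facts. By rotation invariance, $\mathbb E\langle\cdot\rangle_G$ is integration against $\mu$. Also, a coordinate of a uniform unit vector in dimension at least $n$ has $p$-th moment at most $(p/n)^{p/2}$. We obtain
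$$\mathbb E\|M_{p-1}\|_F^2\le\frac1{\beta^2n}\Big(\beta^2C_0^{d/2}\,p^{2+3d/2}\,n^{1-d/2}\Big)^p. \tag{5}$$

*Step 2: the linear term.* For $p=2$, the parity condition forces $I_1=I_2$. By permutation symmetry,
$$M_1=c_nW,\qquad c_n=\frac{\mathbb E\langle M,W\rangle}{\mathbb E\|W\|_F^2}.$$

Fix $\varepsilon\in(0,1/d)$. The rank-one tensors whose factors are within $\varepsilon$ of those of a maximizer of $W$ have $\mu$-measure at least $(\varepsilon/3)^{C_0dn}$. On this set, $\langle W,U\rangle\ge(1-d\varepsilon)\|W\|$. Convexity of the log-partition function in $\beta$ gives
$$\langle M,W\rangle\ge\frac1{\beta n}\log\int e^{\beta n\langle W,U\rangle}d\mu\ge(1-d\varepsilon)\|W\|-\frac{C_0d}\beta\log\frac3\varepsilon. \tag{6}$$

*Step 3: smoothing.* Fix $\tau>0$ and let $G'$ be an independent copy of $G$. Then
$$\mathbb E_{G'}M\big(e^{-\tau}G+\sqrt{1-e^{-2\tau}}\,G'\big)=e^{-\tau}c_nW+R,\qquad R=\sum_{k\ge3}e^{-\tau k}M_k .$$
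The left side has nuclear norm at most one. Use (5) for $k\le\log^2n$, and $\sum_k\mathbb E\|M_k\|_F^2\le1$ for larger $k$. This gives
$$\mathbb E\|R\|_F^2\le n^{3-2d}(\log n)^{O(1)}+e^{-2\tau\log^2n}=o(n^{1-d}),$$
where the last equality uses $d\ge3$.

Splitting $R$ into its fibers along one mode shows that $\|R\|_*\le(C_0n)^{(d-1)/2}\|R\|_F$. Thus $\mathbb E\|R\|_*\to0$, and
$$e^{-\tau}c_n\,\mathbb E\|W\|_*\le1+o(1).$$
Insert (6), noting that $\mathbb E\|W\|$ is bounded away from zero. Let $n\to\infty$, then $\beta\to\infty$, then $\varepsilon,\tau\to0$. The first ratio in the theorem has upper limit at most one.

Conversely, $\|W\|_*\ge\|W\|_F^2/\|W\|$ by duality, and $\|W\|_F^2$ and $\|W\|$ concentrate around their means. This lower bound in probability matches the upper bound in expectation, and both claims follow. ∎

From now on all dimensions equal $n$. We have
$$\langle T_1,W\rangle=\langle T_k,W\rangle+\gamma\sum_{j<k}\lambda_j\langle U_j,W\rangle\le\lambda_k\|W\|_*+\gamma\|W\|\sum_{j<k}\lambda_j .$$
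Under Assumption 2.2, Theorem 2.3 therefore gives
$$\frac{\lambda_k}E+\frac{\gamma E}{n^{d-1}}\sum_{j<k}\lambda_j\ge1-o(1),\qquad\text{uniformly in }k\text{ and }\gamma. \tag{7}$$

**Sums of many rank-one tensors:** For a nonempty compact set $A\subset\mathbb R^m$ and a standard Gaussian vector $g$, the Wills functional is
$$\Omega(A)=\mathbb E\exp\max_{a\in A}\Big(\langle g,a\rangle-\tfrac12|a|^2\Big)=(2\pi)^{-m/2}\int e^{-\operatorname{dist}(x,A)^2/2}\,dx. \tag{8}$$
It is increasing in $A$, invariant under translations, and multiplicative on Cartesian products.

Part (i) below is Mourtada's comparison theorem [17]. We derive both parts from one interpolation, and claim no priority for (ii).

**Lemma 2.4.** *Let $A,B$ be nonempty compact subsets of $\mathbb R^m$.*

*(i) If $\varphi$ is a $1$-Lipschitz map from $A$ to a Euclidean space, then $\Omega(\varphi(A))\le\Omega(A)$.*

*(ii) $\Omega(A+B)\le\Omega(A)\,\Omega(B)$.*

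*Proof.* By approximation, assume that the sets are finite. Let $(X_i)$ be a centered Gaussian vector whose covariance is affine in $t\in[0,1]$. For $L>1$, put
$$H_i=X_i-\tfrac12\mathbb EX_i^2,\qquad\Phi=\Big(\sum_ie^{LH_i}\Big)^{1/L},\qquad p_i=e^{LH_i}/\Phi^L.$$
The derivatives of $\Phi$ in $H$ are
$$\partial_i\Phi=\Phi p_i,\qquad\partial_{ij}\Phi=\Phi\big(L\delta_{ij}p_i-(L-1)p_ip_j\big).$$
Gaussian interpolation then gives
$$\frac d{dt}\mathbb E\Phi=\frac{L-1}4\,\mathbb E\Big[\Phi\sum_{i,j}p_ip_j\dot D_{ij}\Big],\qquad D_{ij}=\mathbb E(X_i-X_j)^2. \tag{9}$$

For (i), interpolate from $X_a=\langle g,a\rangle$ to $X_a=\langle g',\varphi(a)\rangle$. Then $\dot D\le0$. Let $L\to\infty$.

For (ii), take $X_{ab}=\langle g,a\rangle+\langle g',b\rangle$, where the standard Gaussian vectors $g,g'$ have cross-covariance $tI$. For the pair of indices $(a,b),(a',b')$, we have $\dot D=2\delta$ with $\delta=\langle a-a',b-b'\rangle$.

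The only term of $H_{ab}$ that involves both $a$ and $b$ is $-t\langle a,b\rangle$. Hence
$$p_{ab}\,p_{a'b'}=p_{ab'}\,p_{a'b}\,e^{-Lt\delta}.$$
Exchanging $b$ and $b'$ changes the sign of $\delta$. The two corresponding terms of (9) add up to
$$2\delta\,p_{ab'}\,p_{a'b}\,(e^{-Lt\delta}-1)\le0.$$
So $\mathbb E\Phi$ is nonincreasing in $t$. As $L\to\infty$, its values at $t=0$ and $t=1$ tend to $\Omega(A)\Omega(B)$ and $\Omega(A+B)$. ∎

For $y\ge0$, define $\rho\ge1$ by $y=\rho-1/\rho$, and set
$$w(y)=\log\rho+\frac y{2\rho}.$$
Then $w'(y)=1/\rho$, so $w$ is increasing and concave. Also $w(y)\le\frac12+\log(1+y)$.

With $\zeta=\rho^2-1$, the derivative of $d\,w(y)/y+y/2$ has the sign of $\zeta^2-d\,[(1+\zeta)\log(1+\zeta)-\zeta]$. The minimum is therefore attained at $\zeta=z$, that is, at $y_d=\gamma_dE$, and
$$\min_{y>0}\Big(\frac{d\,w(y)}y+\frac y2\Big)=d\,w'(y_d)+y_d=E. \tag{10}$$
Define
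$$\psi(y)=\begin{cases}Ey-y^2/2,&0\le y\le y_d,\\ d\,w(y),&y\ge y_d.\end{cases}$$
By (10), $\psi$ is continuously differentiable, increasing and concave, and
$$Ey-y^2/2\le\psi(y)\le d\,w(y)\qquad\text{for all }y\ge0.$$
For integers $j\ge0$, let $A_j=\{\sqrt n\,cU:\ U\in\mathbb M,\ j\le nc\le j+1\}$.

**Lemma 2.5.** *For large $n$, and all $K$ and $j_1,\dots,j_K$,*
$$\log\Omega(A_{j_1}+\cdots+A_{j_K})\le n\sum_{k\le K}\psi(j_k/n)+EK. \tag{11}$$
*Moreover, fix $\theta>0$. With high probability, for all $K\ge1$ and all $Y=\sum_{k\le K}c_kU_k$ with $U_k\in\mathbb M$ and $0\le c_k\le n^d$,*
$$\theta\langle W,Y-S\rangle-\frac{\theta^2}2\|Y-S\|_F^2\le\sum_{k\le K}\psi(\theta c_k)+(d+4)K\frac{\log n}n. \tag{12}$$

*Proof.* First consider the ball of radius $y\sqrt m$ in $\mathbb R^m$. For $0\le r\le y\sqrt m$,
$$r|g|-\frac{r^2}2\le\frac y{2\rho}|g|^2+\frac{r^2}2\Big(\frac\rho y-1\Big)\le\frac y{2\rho}\big(|g|^2+m\big).$$
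Since $1-y/\rho=\rho^{-2}$, integration gives
$$\Omega\big(\text{ball of radius }y\sqrt m\text{ in }\mathbb R^m\big)\le e^{m\,w(y)}. \tag{13}$$

The map $(u_1,\dots,u_d)\mapsto u_1\otimes\cdots\otimes u_d$ is $1$-Lipschitz on the product of unit spheres, because $1-\prod r_i\le\sum(1-r_i)$ for $r_i\in[-1,1]$. By Lemma 2.4(i) and (13),
$$\Omega(y\sqrt n\,\mathbb M)=e^{-ny^2/2}\,\mathbb Ee^{ny\|W\|}\le e^{nd\,w(y)}.$$
This bound for a single term is the exponential Gaussian comparison used in [19].

At $y=y_d$ it says that $\mathbb Ee^{ny\|W\|}\le e^{nyE}$. Jensen's inequality extends this to $0\le y\le y_d$. Hence $\Omega(y\sqrt n\,\mathbb M)\le e^{n\psi(y)}$ for all $y$, and $\Omega(A_0)\le\mathbb Ee^{\|W\|}\le e^E$ for large $n$. As $A_j\subset(j/n)\sqrt n\,\mathbb M+A_0$, Lemma 2.4(ii) gives (11).

For (12), put $j_k=\lfloor n\theta c_k\rfloor$. Then $\theta\sqrt n(Y-S)$ lies in a deterministic translate of $\sum_kA_{j_k}$. There are at most $n^{(d+2)K}$ sequences $(j_k)$. For each of them, apply Markov's inequality in (8), with $g=\sqrt nW$, at $n^{(d+3)K}$ times the mean. The total failure probability is at most $\sum_{K\ge1}n^{-K}$. ∎

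**The plateau of singular values:** The function
$$h(\lambda)=\gamma\Big(1-\frac\gamma2\Big)\lambda^2-\psi(\gamma\lambda)$$
is strictly convex and unbounded above, with $h(0)=0$ and $h'(0)<0$. Let $\bar E(\gamma)$ be its positive zero. Since $h(E)\le0$, with equality when $\gamma\le\gamma_d$, we have $\bar E(\gamma)\ge E$, with equality when $\gamma\le\gamma_d$.

**Theorem 2.6.** *Fix $d\ge3$ and $\gamma\in(0,1]$. Suppose that $1\le K=o(n^{d-1})$ and $\|S\|_F^2=o(K)$. Then*
$$E-o(1)\le\min_{k\le K}\lambda_k\le\frac1K\sum_{k\le K}\lambda_k\le\bar E(\gamma)+o(1).$$
*In particular, if $\gamma\le\gamma_d$, then*
$$\frac1K\sum_{k\le K}|\lambda_k-E|\to0\qquad\text{in probability}.$$

*Proof.* By (1) and the Cauchy–Schwarz inequality,
$$\gamma\sum_{j\le K}\lambda_j\le\sqrt K\,\|T_1\|_F=o(n^{d-1}).$$
The lower bound follows from (7).

Let $Y=\gamma\sum_{k\le K}\lambda_kU_k$, so that $T_{K+1}=W-(Y-S)$. Both $\|S\|_F^2$ and $\langle W,S\rangle$ are $o(K)$. Hence (1) gives
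$$\langle W,Y-S\rangle-\frac12\|Y-S\|_F^2=\frac{\|W\|_F^2-\|T_{K+1}\|_F^2}2=\gamma\Big(1-\frac\gamma2\Big)\sum_{k\le K}\lambda_k^2+o(K). \tag{14}$$
Comparing with (12) at $\theta=1$ yields $\sum_{k\le K}h(\lambda_k)\le o(K)$. By Jensen's inequality, the mean $\bar\lambda$ satisfies $h(\bar\lambda)\le o(1)$. Therefore $\bar\lambda\le\bar E(\gamma)+o(1)$.

The last claim follows from
$$\frac1K\sum_{k\le K}|\lambda_k-E|\le\bar\lambda-E+2\max_{k\le K}(E-\lambda_k)_+.\qquad∎$$

We record how the constants behave at large order. For $d\ge7$, the left side of (2) exceeds $1/d$ at $z=d$, so $z\ge d$. Equation (2) also gives $z/d\ge\log(1+z)-1$, so $\gamma_d\to1$.

By (10), $E^2\ge2d\,w(y_d)\ge d\log(1+z)$. In the other direction, $\bar E(1)^2\le d+2d\log(1+\bar E(1))$. Consequently,
$$d\log d\le E^2\le\bar E(1)^2\le d\log d+O(d\log\log d),\qquad d\ge7. \tag{15}$$
So for undamped deflation, the ratio of the two bounds in Theorem 2.6 tends to one with $d$.

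**The bulk of singular values:** Rescale time by $\Delta=\gamma(2-\gamma)E^2/n^{d-1}$. Define the profile of the deflation and its squared distance to an exponential by
$$\Lambda(s)=\frac{\lambda_k}E\quad\text{for }(k-1)\Delta\le s<k\Delta,\qquad\mathcal D=\int_0^\infty\big(\Lambda(s)-e^{-s/2}\big)^2ds .$$

**Theorem 2.7.** *Suppose that Assumption 2.2 holds.*

*(i) For every $d\ge3$ and every $\gamma\in(0,1]$, possibly depending on $n$,*
$$\mathcal D\le\frac{2\gamma}{4-\gamma}+o(1).$$

*(ii) There is an absolute constant $C$ such that, for $\gamma=1$,*
$$\mathcal D\le C\,\frac{\log\log d}{\log d}+o(1).$$

*In both cases,*
$$\sup_{k\ge0}\left|\frac{\|T_{k+1}\|_F^2}{\|T_1\|_F^2}-e^{-k\Delta}\right|\le2\sqrt{\mathcal D}+o(1). \tag{16}$$

Thus, when $\gamma\to0$, or when $\gamma=1$ and $d\to\infty$ after $n\to\infty$,
$$\lambda_k\approx E\exp\Big(-\frac{\gamma(2-\gamma)E^2}2\,\frac k{n^{d-1}}\Big)$$
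in the $L^2$ sense. In these two regimes, the counterpart of the quarter-circle law is the density $2/(\Delta\lambda)$ on $(0,E)$.

Part (ii) requires a lower bound on all residuals of a given length. Put
$$\nu(R)=\min\Big\{\frac{\|R\|}E,\ \frac{\|R\|_F}{n^{(d-1)/2}}\Big\}.$$

**Lemma 2.8.** *Suppose that Assumption 2.2 holds, and fix $B,s_0>0$. Consider all $Y=\sum_{k\le K}c_kU_k$ with $U_k\in\mathbb M$, $s=KE^2/n^{d-1}\le s_0$ and $\sum c_k^2\le Bn^{d-1}$. Uniformly over these $Y$,*
$$\nu(T_1-Y)\ge e^{-s/2}-C_B\frac{\log\log d}{\log d}-o(1),$$
*where $C_B$ depends only on $B$.*

*Proof.* Write $N=n^d$ and $\nu=\nu(T_1-Y)$. We may assume that $c_k\ge0$, $\nu<1$ and $d\ge7$.

*Step 1: the residual.* Let $Q$ be either of the convex bodies
$$\{R:\|R\|\le E\sqrt n\},\qquad\{R:\|R\|_F\le\sqrt N\}.$$
Both have Gaussian width $\mathbb E\max_{R\in Q}\langle g,R\rangle=(1+o(1))N$. For the first body, this is Theorem 2.3.

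Urysohn's inequality states that a ball has the largest volume among convex bodies of a given Gaussian width. Apply it to each Euclidean neighborhood of $yQ$, and integrate over the level sets in (8). Together with (13), this gives
$$\log\Omega(yQ)\le N\big(w(y)+o(1)\big), \tag{17}$$
uniformly for bounded $y$.

*Step 2: a volume bound.* Fix $a>0$ and put $g=\sqrt nW$. For any deterministic compact set $A$, formula (8) gives $\operatorname{vol}(A)\le(2\pi)^{N/2}\Omega(A)$. Hence
$$\mathbb P\big(ag\in A,\ |g|^2\ge(1-\varepsilon)N\big)\le e^{-(1-\varepsilon)N/2}a^{-N}\Omega(A). \tag{18}$$

Since $W=Y+(T_1-Y)-S$, the vector $ag$ belongs to
$$A=\sum_{k\le K}A_{j_k}+\frac{ai}n\,Q-a\sqrt n\,S,\qquad j_k=\lfloor nac_k\rfloor,\quad i=\lceil n\nu\rceil,$$
for one of the two bodies $Q$. There are only $\exp(O(n^{d-1}\log n))=e^{o(N)}$ such sets. By (18), with high probability each of them that contains $ag$ satisfies
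$$\log\Omega(A)\ge N\big(\log a+\tfrac12-\varepsilon\big).$$
Bound $\Omega(A)$ from above using Lemma 2.4(ii), (11) and (17). Since $w(y)\le\frac12+\log(1+y)$ and $\varepsilon$ is arbitrary,
$$\log a\le\log(1+a\nu)+\frac1{n^{d-1}}\sum_{k\le K}\psi(ac_k)+o(1). \tag{19}$$

*Step 3: choice of $a$.* Take $a=\log d$. The mean of the $c_k$ is at most $E\sqrt{B/s}$. By concavity and (15),
$$\frac1{n^{d-1}}\sum_{k\le K}\psi(ac_k)\le\frac{ds}{E^2}\Big(\frac12+\log(1+aE)+\sqrt{B/s}\Big)\le\frac s2+\frac{Cs\log\log d+\sqrt{Bs}}{\log d}.$$
For $K=0$ the sum is zero and the final bound still holds. By (19),
$$\nu\ge e^{-s/2}\Big(1-\frac{Cs\log\log d+\sqrt{Bs}}{\log d}\Big)-\frac1{\log d}-o(1).$$
The lemma follows, because $se^{-s/2}$ and $\sqrt s\,e^{-s/2}$ are bounded. ∎

*Proof of Theorem 2.7.* Identity (1) becomes
$$\int_0^{k\Delta}\Lambda^2=\frac{\|T_1\|_F^2-\|T_{k+1}\|_F^2}{n^{d-1}}. \tag{20}$$
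In particular $\int_0^\infty\Lambda^2\le1+o(1)$. With $J=\int_0^\infty\Lambda(s)e^{-s/2}ds$, it follows that
$$\mathcal D\le2-2J+o(1).$$
So it suffices to bound $J$ from below.

For (i), inequality (7) implies, uniformly in $s$,
$$\Lambda(s)+\frac1{2-\gamma}\int_0^s\Lambda\ge1-o(1).$$
Multiply by $e^{-s/2}$ and integrate. This gives $\big(1+\frac2{2-\gamma}\big)J\ge2-o(1)$, that is,
$$J\ge1-\frac\gamma{4-\gamma}-o(1).$$

For (ii), apply Lemma 2.8 with $c_k=\lambda_k$ and $B=2$, which (1) permits. On every bounded interval,
$$\Lambda(s)\ge e^{-s/2}-C_2\frac{\log\log d}{\log d}-o(1).$$
Integrate against $e^{-s/2}$ and let the interval grow. Since $\Lambda\ge0$, we get $J\ge1-2C_2\log\log d/\log d-o(1)$.

Finally, the Cauchy–Schwarz inequality gives $\int_0^\infty|\Lambda^2-e^{-s}|\,ds\le(2+o(1))\sqrt{\mathcal D}$. With (20), this proves (16). ∎

**Particular case of order-3 tensors:** For $d=3$, equation (2) gives $z\approx1.817$, $E\approx2.870$ and $\gamma_3\approx0.377$. For $\gamma=1$, we have $3w(3.21)<5.14<3.21^2/2$. Hence $\bar E(1)<3.21<1.12\,E$.

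**Corollary 2.9.** *Let $d=3$. Then $\|W\|_*/n^2\to1/E\approx0.348$ in probability. Suppose also that $K=o(n^2)$ and $\|S\|_F^2=o(K)$.*

- *For every fixed $\gamma\le0.37$, all but $o(K)$ of $\lambda_1,\dots,\lambda_K$ equal $E+o(1)$.*
- *For $\gamma=1$, all of them are at least $E-o(1)$, and with high probability their mean is below $1.12\,E$.*

## 3. ACCURACY OF LONG DEFLATIONS

After $K$ steps, deflation returns $Y_K=\gamma\sum_{k\le K}\lambda_kU_k$. We first view $Y_K$ as an estimator of the signal, and find the exact cost of overestimating the number of steps needed.

**Corollary 3.1.** *Under the hypotheses of Theorem 2.6, if $\gamma<\gamma_d$, then*
$$\|Y_K-S\|_F^2=(\gamma^2E^2+o(1))\,K.$$

*Proof.* Put $P=\langle W,Y_K-S\rangle/K$ and $V=\|Y_K-S\|_F^2/K$. By Theorem 2.6, the mean of the $\lambda_k$ is $E+o(1)$. Identity (14) and Jensen's inequality give
$$P-\frac V2\ge\gamma E^2-\frac{\gamma^2E^2}2-o(1). \tag{21}$$
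By (3), $P\le\gamma E^2+o(1)$. Hence $V\le\gamma^2E^2+o(1)$.

For the reverse inequality, apply (12) with $\theta=\gamma_d/\gamma>1$. By concavity of $\psi$,
$$P-\frac{\theta V}2\le\frac{\psi(y_d)}\theta+o(1)=\gamma E^2-\frac{\theta\gamma^2E^2}2+o(1).$$
Subtracting this from (21) gives $V\ge\gamma^2E^2-o(1)$. ∎

We next view $Y_K$ as an approximation of the observed tensor. For matrices, the Eckart–Young theorem says that deflation is optimal. This fails for tensors, but an asymptotic version holds for Gaussian tensors of large order.

**Corollary 3.2.** *Suppose that Assumption 2.2 holds and $\gamma=1$. Fix $s>0$ and $B\ge2$, and let $K=\lfloor sn^{d-1}/E^2\rfloor$. Then*
$$\|T_1-Y_K\|_F\le\inf_Y\|T_1-Y\|_F+(\varepsilon_d+o(1))\,\|T_1\|_F .$$
*The infimum is over all sums $Y=\sum_{k\le K}c_kU'_k$ with $U'_k\in\mathbb M$ and $\sum c_k^2\le Bn^{d-1}$. The constant $\varepsilon_d$ depends only on $d$ and $B$, and tends to zero as $d\to\infty$.*

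*Proof.* By Lemma 2.8, every such $Y$ has relative error at least $e^{-s/2}-C_B\log\log d/\log d-o(1)$. By (16), the relative error of $Y_K$ is at most $e^{-s/2}+(4\mathcal D)^{1/4}+o(1)$. Now apply Theorem 2.7(ii). ∎

## 4. CONCLUSION

Gaussian tensors of order at least three are asymptotically flat, so their spectral norm determines their nuclear norm. Combined with an inequality for Minkowski sums, this controls deflation over a number of steps comparable to the generic rank. We obtained the exact plateau of singular values for $\gamma\le\gamma_d$. We also obtained the whole exponential profile for vanishing steps, and for undamped deflation at large order.

Two statements remain unproved: that the plateau equals $E$ for $\gamma_d<\gamma\le1$, and that $\mathcal D\to0$ for fixed $\gamma$ and $d$. We conjecture that both hold. All our results concern exact best rank-one approximations, and do not describe the local maxima found by power iteration.
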